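# A SHORT PROOF OF UNIFORM CONSISTENCY FOR A PENALIZED ESTIMATOR OF THE INTENSITY OF A COUNTING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform consistency theorem of Antoniadis (1989), for a penalized likelihood estimator of the log intensity in Aalen's model, is derived from one Sobolev inequality and one use of convexity. For a penalty of order $m$, the published rate is obtained for smoothness $m\le p\le 2m+1/2$ in Wahba's sense, and for Sobolev smoothness $m\le p\le m+1/2$ when the penalty comes from a differential operator with smooth coefficients. Examples show that the rate, originally stated for all $p\ge m$, fails beyond these ranges. For the $m$-th derivative penalty and a smoothing parameter that does not decrease too fast, one test function then gives pointwise asymptotic normality about the noiseless estimator. Centering at the true function requires a condition on the bias.

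*Key words and phrases:* Counting processes, penalized likelihood, convexity, Sobolev inequality, uniform consistency, asymptotic normality.

## 1. Introduction

Our subject is the estimation of the log intensity $\theta_0$ in the multiplicative intensity model of Aalen (1978). Antoniadis (1989) adapted the density estimator of Silverman (1982) to this model. His main consistency result, Theorem 4.2 of that paper, concerns a penalty of order $m>1$ and a function $\theta_0$ of smoothness $p\ge m$. It states that if $\lambda\to0$ and $n^{m-\delta}\lambda\to\infty$ for some $\delta>0$, then the estimator $\hat\theta$ is uniformly consistent and, for all small $\varepsilon>0$,

$$
\|\hat\theta-\theta_0\|_\infty^2=O_P\big[\lambda^{-\varepsilon/2m}\big(n^{-1}\lambda^{-1/m}+\lambda^{(2p-1)/2m}\big)\big].\tag{1.1}
$$

The original proof imports a theorem on the growth of the eigenvalues of the penalty. It then builds a second estimator from a quadratic criterion and bounds the moments of its Fourier coefficients. For the comparison of the two estimators, which is the nonlinear part of the problem, it refers to calculations of Silverman (1982).

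Related estimators have since been studied by Cox and O'Sullivan (1990) through linearization, by Gu and Qiu (1993) through quadratic approximation, and by Zucker and Karr (1990) in Cox-type models. Shang and Cheng (2013) obtained a functional Bahadur representation from eigenvalue growth, uniformly bounded eigenfunctions and an empirical process inequality. Hao *et al.* (2020) gave such a representation for censored lifetimes. Two papers are closest to our argument. Eggermont and LaRiccia (2006) control least squares splines by a Sobolev inequality scaled with $\lambda$. Huang and Su (2021) treat concave likelihoods over finite-dimensional spline spaces. They use eigenvalue growth and have separate theorems for the approximation and estimation errors.

The proof given here needs no second estimator, eigenvalue asymptotics, fixed point theorem or empirical process theory. We compute the gradient of the criterion at one deterministic point, namely $\theta_0$ plus the linearized bias. The gradient is small, so by convexity the minimizer is nearby. The same Sobolev inequality bounds the curvature, the noise and the bias. Only $\lambda\to0$ and $n^m\lambda\to\infty$ are required of $\lambda$.

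Uniform consistency is proved in the full original generality. The rate (1.1) needs a correction, because the original hypothesis puts no upper bound on $p$ and identifies smoothness in the sense of Wahba (1977) with Sobolev smoothness. We prove (1.1) in the first sense for $p\le2m+1/2$ and every admissible penalty. We prove it in the second sense for $p\le m+1/2$ and differential penalties with smooth coefficients. Below these endpoints one can take $\varepsilon=0$, and beyond them (1.1) is false. In all cases, (1.1) holds if and only if the linearized bias obeys the same bound.

Sections 2 and 3 describe the model and the estimator, and Section 4 proves the main theorem. Section 5 proves the normal limit of Antoniadis (1989, Theorem 5.1) for the $m$-th derivative penalty and $n^{2m/3}\lambda\to\infty$, with a corrected centering. Section 6 shows that the corrections are necessary.

The tools are not new. For integer $m$ and the derivative penalty, Lemma 3.1 and a regression version of Lemma 4.1 are in Eggermont and LaRiccia (2006). Lemma 3.2 is the familiar localization of a convex minimizer; see Hjort and Pollard (1993), Bach (2010) and Marteau-Ferey *et al.* (2019). Embedding inequalities are used for bias bounds by Fischer and Steinwart (2020). Our contribution is the short route through these tools.

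## 2. The Aalen model—notation and conventions

For each $n$ we observe counting processes $N_1,\dots,N_n$ on $[0,T]$, without common jumps and with $EN_i(T)<\infty$. Their intensities are $Y_i\alpha_0$. Here $\alpha_0=e^{\theta_0}$ is deterministic, and the $Y_i\ge0$ are observable, adapted, and left-continuous with right limits. Put

$$
\bar N_n=\sum_iN_i,\qquad \bar Y_n=\sum_iY_i,\qquad \bar M_n(t)=\bar N_n(t)-\int_0^t\bar Y_n\alpha_0\,ds .
$$

Let $D=\{s:\bar Y_n(s)=0\}$, with Lebesgue measure $|D|$ and complement $D^c$ in $[0,T]$. Set $R_n=1/\bar Y_n$ on $D^c$ and $R_n=0$ on $D$. As in Antoniadis (1989), each $R_n$ is assumed bounded by a constant that may depend on $n$. For bounded predictable $H$ we have the isometry

$$
E\Big(\int H\,d\bar M_n\Big)^2=E\int H^2\bar Y_n\alpha_0 .\tag{2.1}
$$

Unmarked integrals are over $[0,T]$, and $ds$ is often omitted. The smoothing parameter $\lambda=\lambda_n\in(0,1]$ is deterministic, and

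$$
h=\lambda^{1/2m}.
$$

The letters $C$ and $c$ denote positive constants that do not depend on $n$ or $\lambda$.

## 3. The penalized likelihood estimator

### 3.1 *The criterion*

Let $J(\theta)=B(\theta,\theta)$ be a quadratic penalty on a function space $\Theta$, with $B$ symmetric and bilinear. The estimator $\hat\theta$ of Antoniadis (1989, (3.5)) minimizes

$$
F(\theta)=-\int\theta R_n\,d\bar N_n+\int_{D^c}e^\theta+\frac\lambda2J(\theta)
$$

over $\Theta$. If there is no unique minimizer, set $\hat\theta=0$. In terms of the noise $Z(v)=\int vR_n\,d\bar M_n$,

$$
F(\theta)=\int_{D^c}(e^\theta-\alpha_0\theta)+\frac\lambda2J(\theta)-Z(\theta),\tag{3.1}
$$

$$
F'(\theta)v=\int_{D^c}(e^\theta-\alpha_0)v+\lambda B(\theta,v)-Z(v).\tag{3.2}
$$

On almost every sample path, $Z$ is integration against a finite signed measure.

### 3.2 *Assumptions on the penalty and on the observations*

ASSUMPTIONS A.

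(i) For some real $m>1$, $\Theta$ is the Sobolev space $H^m(0,T)$ with an equivalent Hilbert norm $\|\cdot\|$, and $\theta_0\in\Theta$.

(ii) $J(\theta)=\|\Pi\theta\|^2$ for a projection $\Pi$, and $\big(J(\theta)+\int\theta^2\big)^{1/2}$ is equivalent to $\|\theta\|$.

ASSUMPTIONS B.

(i) $\sup_sP(\bar Y_n(s)=0)=O(n^{-1})$.

(ii) $\sup_sER_n(s)=O(n^{-1})$.

(iii) $nR_n$ converges uniformly in probability to a continuous function $\zeta$.

All of these follow from the original assumptions. Assumptions A hold throughout, and B(iii) is needed only for asymptotic normality.

The function $\alpha_0$ is continuous and positive. Hence

$$
\langle u,v\rangle_\lambda=\int\alpha_0uv+\lambda B(u,v)
$$

defines an equivalent norm $\|\cdot\|_\lambda$ on $\Theta$. We write $\|\cdot\|_*$ for its dual norm.

Since $\Theta$ embeds compactly and densely in $L^2(\alpha_0\,ds)$, the spectral theorem gives an orthonormal basis $(\phi_k)\subset\Theta$ of the latter space and numbers $\mu_k\ge0$ with $B(\phi_k,v)=\mu_k\int\alpha_0\phi_kv$ for all $v\in\Theta$. For every $\lambda$, the functions $(1+\lambda\mu_k)^{-1/2}\phi_k$ then form an orthonormal basis of $(\Theta,\|\cdot\|_\lambda)$. Put $a_k=\int\alpha_0\theta_0\phi_k$. The two notions of smoothness of order $p\ge m$, each with its critical order $p^*$, are as follows.

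**(W)** $\sum_k(1+\mu_k)^{p/m}a_k^2<\infty$. Here $p^*=2m+1/2$.

**(S)** $\theta_0\in H^p(0,T)$, and $J(\theta)=\int(L\theta)^2$ for a linear differential operator $L$ of integer order $m$ with coefficients in $C^\infty[0,T]$. Here $p^*=m+1/2$.

Condition (W) is smoothness in Wahba's sense, and it is the condition that the original proof uses. For $p=m$ it holds for every $\theta_0\in\Theta$.

### 3.3 *Existence and location of the minimizer*

There is a linear extension operator $v\mapsto V$ that is bounded both from $L^2(0,T)$ to $L^2(\mathbb R)$ and from $H^m(0,T)$ to $H^m(\mathbb R)$ (Lions and Magenes (1972), Chapter 1, Sections 8 and 9). With $\mathcal F$ the Fourier transform, Assumptions A therefore give

$$
\int_{\mathbb R}(1+h|\xi|)^{2m}|\mathcal FV(\xi)|^2d\xi\le C\Big(\int v^2+\lambda\|v\|^2\Big)\le C\|v\|_\lambda^2 .\tag{3.3}
$$

LEMMA 3.1. *There is a constant $K$ such that, for all $\lambda\in(0,1]$, $v\in\Theta$ and $t\in[0,T]$, and every orthonormal basis $(e_k)$ of $(\Theta,\|\cdot\|_\lambda)$,*

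$$
v(t)^2\le Kh^{-1}\|v\|_\lambda^2,\qquad \sum_ke_k(t)^2\le Kh^{-1}.\tag{3.4}
$$

PROOF. Since $\int_{\mathbb R}(1+h|\xi|)^{-2m}d\xi=C/h$, the first bound follows from Fourier inversion, the Cauchy–Schwarz inequality and (3.3). The second restates it, because $\sum_ke_k(t)^2$ is the squared dual norm of $v\mapsto v(t)$. □

The next lemma is deterministic. In (3.1), $D$ may be any measurable set and $Z$ any bounded linear functional.

LEMMA 3.2. *Let $\theta_*\in\Theta$ and $d=\|F'(\theta_*)\|_*$. Suppose that*

$$
\|\theta_*-\theta_0\|_\infty\le1,\qquad K\int_D\alpha_0\le h/2,\qquad 32d<(h/K)^{1/2}.
$$

*Then $F$ has a unique minimizer, and its $\|\cdot\|_\lambda$-distance from $\theta_*$ is at most $32d$.*

PROOF. Consider the ball $\|\theta-\theta_*\|_\lambda\le(h/K)^{1/2}$. On it, (3.4) gives $\|\theta-\theta_0\|_\infty\le2$ and

$$
F''(\theta)(v,v)=\int_{D^c}e^\theta v^2+\lambda J(v)\ge e^{-2}\Big(\|v\|_\lambda^2-\|v\|_\infty^2\int_D\alpha_0\Big)\ge\frac1{16}\|v\|_\lambda^2 .
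$$

Being convex and continuous, $F$ attains its minimum over the ball at some point $\theta_*+u$. By Taylor's formula,

$$
0\ge F(\theta_*+u)-F(\theta_*)\ge-d\|u\|_\lambda+\frac1{32}\|u\|_\lambda^2 .
$$

So $\|u\|_\lambda\le32d$, and the point is interior to the ball. By convexity it is a global minimizer. It is the only one, because $F$ is strictly convex near it. □

## 4. Asymptotic properties

### 4.1 *The noise*

LEMMA 4.1. *Under* B(i) *and* B(ii), $E|D|\le C/n$ *and* $E\|Z\|_*^2\le C/(nh)$.

PROOF. The first bound follows from Fubini's theorem. By (2.1) and (3.4),

$$
E\|Z\|_*^2=\sum_kEZ(e_k)^2=\int\Big(\sum_ke_k^2\Big)\alpha_0\,ER_n\le\frac C{nh}.\qquad\square
$$

### 4.2 *The bias*

Define the linearized bias $b=b_\lambda\in\Theta$ by the Riesz representation

$$
\langle b,v\rangle_\lambda=-\lambda B(\theta_0,v),\qquad v\in\Theta.\tag{4.1}
$$

Taking $v=b$ and then applying (3.4), we get

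$$
\|b\|_\lambda\le(\lambda J(\theta_0))^{1/2}\le Ch^m,\qquad\|b\|_\infty\le Ch^{m-1/2}.\tag{4.2}
$$

This is all that is needed for consistency and for the rate when $p=m$. The next lemma deals with larger $p$.

LEMMA 4.2. *If* (W) *or* (S) *holds with $m\le p<p^*$, then $\|b\|_\infty^2\le Ch^{2p-1}$.*

PROOF. Assume (W). By (4.1), $b=-\sum_k\lambda\mu_k(1+\lambda\mu_k)^{-1}a_k\phi_k$, with convergence in $\Theta$ and hence pointwise. Group the indices into the blocks $2^j\le1+\mu_k<2^{j+1}$, $j\ge0$. By (3.4), with $2^{-j}$ in place of $\lambda$, the sum of $\phi_k(t)^2$ over block $j$ is at most $3K2^{j/2m}$. Put $q=(2p-1)/2m$, so that $0<q<2$. The Cauchy–Schwarz inequality gives

$$
b(t)^2\le C\sum_k\frac{\min(1,\lambda\mu_k)^2\,\phi_k(t)^2}{(1+\mu_k)^{p/m}}\le C\sum_{j\ge0}\min(1,\lambda2^j)^2\,2^{-jq}\le C\lambda^q .
$$

The last step sums two geometric series, split at $2^j=1/\lambda$.

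Assume (S), and put $r=p-m\in[0,1/2)$. Then $B(\theta_0,v)=\sum_{j\le m}\int f_jv^{(j)}$ with fixed $f_j\in H^r(0,T)$. For such $r$, extension by zero maps $H^r(0,T)$ into $H^r(\mathbb R)$ (Lions and Magenes (1972), Chapter 1, Theorem 11.4). Plancherel's formula and (3.3) yield

$$
|B(\theta_0,v)|\le C\|V\|_{H^{m-r}(\mathbb R)}\le Ch^{r-m}\|v\|_\lambda .
$$

Thus $\|b\|_\lambda\le C\lambda h^{r-m}=Ch^p$, and (3.4) finishes the proof. □

### 4.3 *The main consistency result*

THEOREM 4.1. *Suppose that Assumptions* A, B(i) *and* B(ii) *hold, that $\lambda\to0$, and that $n^m\lambda\to\infty$. Then $F$ has a unique minimizer with probability tending to one, $\hat\theta$ is uniformly consistent, and*

$$
\|\hat\theta-\theta_0-b\|_\infty\le Ch^{m-1/2}\|b\|_\infty+O_P(n^{-1/2}h^{-1}).\tag{4.3}
$$

*If moreover* (W) *or* (S) *holds with $m\le p\le p^*$, then* (1.1) *holds for every $\varepsilon>0$. When $p<p^*$, it also holds with $\varepsilon=0$.*

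PROOF. Take $\theta_*=\theta_0+b$. By (4.2), $\|b\|_\infty\le1$ for large $n$. Equations (3.2) and (4.1) give

$$
F'(\theta_*)v=\int\alpha_0(e^b-1-b)v-\int_D\alpha_0(e^b-1)v-Z(v).
$$

Since $|e^b-1-b|\le b^2$, the dual norm $d$ of this functional satisfies

$$
d\le\|b\|_\infty\|b\|_\lambda+C|D|^{1/2}+\|Z\|_* .
$$

By (4.2) and Lemma 4.1,

$$
h^{-1/2}d\le Ch^{m-1/2}\|b\|_\infty+O_P(n^{-1/2}h^{-1}).
$$

The right side is $o_P(1)$, because $nh^2\to\infty$. Also $|D|=o_P(h)$. So Lemma 3.2 applies with probability tending to one. Together with (3.4) it gives $\|\hat\theta-\theta_*\|_\infty\le Ch^{-1/2}d$, which is (4.3).

Consistency now follows from (4.2), and the rate for $p<p^*$ follows from Lemma 4.2. If $p=p^*$, we may assume $\varepsilon\le1$ and use that lemma with $p-\varepsilon/2$ in place of $p$. □

*Remark.* Inequality (4.3) also bounds the error from below. For any deterministic $r_n\ge n^{-1/2}h^{-1}$,

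$$
\|\hat\theta-\theta_0\|_\infty=O_P(r_n)\quad\text{if and only if}\quad\|b\|_\infty=O(r_n).\tag{4.4}
$$

This equivalence requires neither (W) nor (S).

## 5. Asymptotic normality

In this section $m\ge2$ is an integer and $J(\theta)=\int(\theta^{(m)})^2$, as in Section 5 of Antoniadis (1989). Assumptions B hold, $\lambda\to0$ and $nh^2\to\infty$. We use the following case of Rebolledo's central limit theorem (Andersen *et al.* (1993), Theorem II.5.1), as Ramlau-Hansen (1983) did for kernel estimators.

PROPOSITION 5.1. *Let each $H_n$ be bounded and predictable. Suppose that, in probability, $\|H_n\|_\infty\to0$ and $\int H_n^2\bar Y_n\alpha_0\to\sigma^2$ for a constant $\sigma^2\ge0$. Then $\int H_n\,d\bar M_n$ converges in distribution to $N(0,\sigma^2)$.*

We first define the centering. Let $F_0$ be the functional (3.1) with $D=\emptyset$ and $Z=0$. Then $\|F_0'(\theta_0)\|_*=\|b\|_\lambda\le Ch^m$. For small $\lambda$, Lemma 3.2 provides a unique minimizer $\theta_\lambda$ of $F_0$, the noiseless estimator, and

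$$
\|\theta_\lambda-\theta_0\|_\lambda\le32\|b\|_\lambda,\qquad\|\theta_\lambda-\theta_0\|_\infty\le Ch^{m-1/2}.\tag{5.1}
$$

Since $F_0'(\theta_\lambda)=0$, we have $F'(\theta_\lambda)v=-Z(v)-\int_D(e^{\theta_\lambda}-\alpha_0)v$. Lemmas 4.1 and 3.2 then give

$$
\|\hat\theta-\theta_\lambda\|_\lambda=O_P\big((nh)^{-1/2}\big).\tag{5.2}
$$

Next we define the test function. Fix $t\in[0,T]$. Let $I$ be $\mathbb R$ if $0<t<T$, $[0,\infty)$ if $t=0$, and $(-\infty,0]$ if $t=T$. Define $\kappa\in H^m(I)$ by the Riesz representation

$$
\int_I\big(\kappa v+\kappa^{(m)}v^{(m)}\big)=v(0),\qquad v\in H^m(I).\tag{5.3}
$$

Away from $0$, $\kappa$ solves $(-1)^m\kappa^{(2m)}+\kappa=0$, which has no purely imaginary characteristic root. As $\kappa$ is square integrable, both $\kappa$ and $\kappa^{(m)}$ are bounded by $Ce^{-c|x|}$. For $I=\mathbb R$ this is the kernel of Silverman (1984), with Fourier transform $(1+\xi^{2m})^{-1}$. Put

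$$
a=\alpha_0(t),\qquad\eta=ha^{-1/2m},\qquad g(s)=\frac1{a\eta}\,\kappa\Big(\frac{s-t}\eta\Big),\quad s\in t+I .
$$

The original proof relies on Silverman's approximation theorem for a Green's function. We avoid it by inserting $g$ directly into the likelihood equation. Peng (2026) makes a related use of kernel sections as perturbations in least squares problems.

LEMMA 5.1. *Let $u\in\Theta$ with $\|u\|_\infty\le1$, and let $w$ be continuous with $\|w-\alpha_0\|_\infty\le h$. Then*

$$
\Big|\int w(e^u-1)g+\lambda B(u,g)-u(t)\Big|\le C\big(h^{-1}\|u\|_\lambda^2+h^{1/2}\|u\|_\lambda\big).
$$

PROOF. Let $U$ be the extension of $u$. Rescaling (5.3) gives

$$
\int_{t+I}\big(agU+\lambda g^{(m)}U^{(m)}\big)=u(t).
$$

The part of $t+I$ outside $[0,T]$ lies at a fixed positive distance from $t$. Its contribution is therefore at most $Ce^{-c/h}\|U\|_{H^m(\mathbb R)}$, which by (3.3) is at most $Ch^{1/2}\|u\|_\lambda$. On $[0,T]$ the function $\alpha_0$ is Lipschitz, so

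$$
|w(e^u-1)-au|\le Cu^2+C(h+|s-t|)\,|u| .
$$

Multiply by $|g|$ and integrate, using $\|g\|_\infty\le C/h$ and $\int(h+|s-t|)^2g^2\le Ch$. □

THEOREM 5.1. *Let $J(\theta)=\int(\theta^{(m)})^2$ with $m\ge2$ an integer, and let Assumptions* A *and* B *hold. Suppose that $\lambda\to0$ and $n^{2m/3}\lambda\to\infty$. Then, for each $t\in[0,T]$, $n^{1/2}\lambda^{1/4m}(\hat\theta(t)-\theta_\lambda(t))$ converges in distribution to a centered normal law with variance*

$$
\sigma^2(t)=\zeta(t)\,\alpha_0(t)^{-(2m-1)/2m}\int_I\kappa^2 .
$$

*The same limit holds with $\theta_0(t)$ in place of $\theta_\lambda(t)$ if and only if $n^{1/2}\lambda^{1/4m}(\theta_\lambda(t)-\theta_0(t))\to0$. This is so, in particular, if $n\lambda\to0$.*

PROOF. Put $u=\hat\theta-\theta_\lambda$ and $w=e^{\theta_\lambda}$. With probability tending to one, $F'(\hat\theta)g=0$. Subtracting $F_0'(\theta_\lambda)g=0$ gives

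$$
\int w(e^u-1)g+\lambda B(u,g)=Z(g)+\int_D(e^{\hat\theta}-\alpha_0)g .
$$

The last integral is $O_P(1/(nh))$. By (5.1), (5.2) and (3.4), Lemma 5.1 applies with probability tending to one. Hence

$$
\sqrt{nh}\,u(t)=\sqrt{nh}\,Z(g)+O_P\big((nh^3)^{-1/2}+h^{1/2}\big),
$$

and the remainder is $o_P(1)$ because $nh^3\to\infty$.

Apply Proposition 5.1 to $H_n=\sqrt{nh}\,gR_n$. By B(iii), $\|H_n\|_\infty=O_P((nh)^{-1/2})$. By B(iii), the substitution $s=t+\eta x$ and dominated convergence,

$$
\int H_n^2\bar Y_n\alpha_0=h\int g^2\alpha_0\,nR_n\longrightarrow\zeta(t)\,a^{-1+1/2m}\int_I\kappa^2
$$

in probability. This proves the normal limit. The remaining assertions follow because $\theta_\lambda(t)-\theta_0(t)$ is deterministic and, by (5.1), $\sqrt{nh}\,|\theta_\lambda(t)-\theta_0(t)|\le C\sqrt{n\lambda}$. □

*Remark.* The kernel $\kappa$ is the one written $\kappa_c$ in Antoniadis (1989), where it is specified as the limit of the rescaled Green's function. Indeed, let $G_t$ be that function, so that $\langle G_t,v\rangle_\lambda=v(t)$. In Lemma 5.1 take $w=\alpha_0$ and $u=\varepsilon v$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\|g-G_t\|_\lambda\le Ch^{1/2}$. By (3.4), $|a\eta\,G_t(t+\eta x)-\kappa(x)|\le Ch$ whenever $t+\eta x\in[0,T]$.

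## 6. Examples

These examples are not used in the proofs above. They show that the restrictions on $p$ and on the centering cannot be removed. The effects behind them, saturation and boundary bias, are well known for regression splines; see Rice and Rosenblatt (1983).

Take $T=1$, $Y_i\equiv1$ and $\lambda=1/\log n$. All the original conditions on the observations and on $\lambda$ are then met. Since $n^{-1/2}h^{-1}$ is eventually smaller than any given power of $h$, (4.4) shows that (1.1) would force

$$
\|b\|_\infty=O(h^{p-1/2-\varepsilon/2})\quad\text{for all small }\varepsilon>0.\tag{6.1}
$$

*Example 6.1.* (Saturation) For any penalty, if $J(\theta_0)>0$ then $\mu_ka_k\ne0$ for some $k$. Thus

$$
\|b\|_\infty\ge c\,\Big|\int\alpha_0b\phi_k\Big|=c\,\frac{\lambda\mu_k|a_k|}{1+\lambda\mu_k}\ge c'h^{2m},
$$

and (6.1) fails for every $p>2m+1/2$.

Such a $\theta_0$ can be arbitrarily smooth in both senses. Take $J(\theta)=\int(\theta^{(m)})^2$ and a nonzero $\theta_0\in C_c^\infty(0,1)$. Then (S) holds for every $p$. So does (W), because the map $f\mapsto(-1)^mf^{(2m)}/\alpha_0$ preserves $C_c^\infty(0,1)$ and multiplies the $k$-th coefficient by $\mu_k$.

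*Example 6.2.* (Sobolev smoothness) Let $m\ge2$ be an integer, let $\theta_0(s)=s^m/m!$, and let

$$
J(\theta)=\int(\theta^{(m)})^2+\tau\Big(\int s^{-\gamma}\theta^{(m)}\Big)^2,\qquad\tau\in\{0,1\},\quad0<\gamma<1/2 .
$$

The original assumptions on the penalty hold with $\|\theta\|^2=\sum_{j<m}\theta^{(j)}(0)^2+J(\theta)$, where $\Pi$ subtracts the Taylor polynomial of degree $m-1$ at $0$. The function $\theta_0$ lies in every $H^p(0,1)$.

Choose a smooth $\psi$ that vanishes on $[1,\infty)$ and for which $\psi^{(m)}$ is a nonzero, nonnegative element of $C_c^\infty(0,1)$. Put $v(s)=\psi(s/h)$ in (4.1) and integrate by parts:

$$
\int b\,\big(\alpha_0v+(-1)^m\lambda v^{(2m)}\big)=-\lambda\int(1+\tau c_\lambda s^{-\gamma})\,v^{(m)},\qquad c_\lambda=\int s^{-\gamma}(1+b^{(m)}).
$$

By (4.2), $b$ is bounded in $H^m$ and tends to $0$ uniformly. So it tends to $0$ weakly in $H^m$, and $c_\lambda\to1/(1-\gamma)>0$. In absolute value, the left side is at most $Ch\|b\|_\infty$, and for small $h$ the right side is at least $ch^{m+1-\tau\gamma}$. Therefore $\|b\|_\infty\ge ch^{m-\tau\gamma}$.

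With $\tau=0$, the usual penalty, (6.1) fails for every $p>m+1/2$. With $\tau=1$ and $\gamma$ close to $1/2$, it fails for any prescribed $p>m$. For a general penalty, then, (W) cannot be replaced by $\theta_0\in H^p$.

*Example 6.3.* (Centering) Take $J(\theta)=\int(\theta^{(m)})^2$, $\theta_0\in C_c^\infty(0,1)$, and a point $t$ with $\theta_0^{(2m)}(t)\ne0$. Then $B(\theta_0,v)=(-1)^m\int\theta_0^{(2m)}v$, so $\|b\|_\lambda=O(\lambda)$. By (5.1), $u=\theta_\lambda-\theta_0$ also satisfies $\|u\|_\lambda=O(\lambda)$. The equation $F_0'(\theta_\lambda)g=0$, Lemma 5.1 with $w=\alpha_0$, and $\int_{\mathbb R}\kappa=1$ give

$$
\theta_\lambda(t)-\theta_0(t)=-\lambda B(\theta_0,g)+o(\lambda)=(-1)^{m+1}\lambda\,\frac{\theta_0^{(2m)}(t)}{\alpha_0(t)}+o(\lambda).
$$

By Theorem 5.1, $\sqrt{nh}\,|\hat\theta(t)-\theta_0(t)|\to\infty$ in probability. A normal limit centered at $\theta_0(t)$ thus needs a condition on the bias, which the original statement omits.

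## 7. General remarks

The argument is short because the criterion weights the observations by $1/\bar Y_n$. Apart from the small set $D$, the data then enter (3.1) only through a linear term, so there is no random Hessian to control. The only probabilistic input to Theorem 4.1 is the pair of moment bounds in Lemma 4.1.

We do not claim that the stochastic term $n^{-1}h^{-2}$ in (1.1) is optimal. For least squares splines, Eggermont and LaRiccia (2006) reach $(nh)^{-1}$, up to a logarithm, by finer methods. We have also not used or reproved the finite-sample existence criterion of Antoniadis (1989, Theorem 3.1). Lemma 3.2 gives existence with probability tending to one, which is all that the limit theorems require.
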